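# The convergence exponent of annealing processes interacting through a network

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider $p$ generalized simulated annealing processes on a finite set. They share one cooling schedule and may copy each other's states, by an arbitrary rule, along the arcs of a directed graph. Let $\alpha<\infty$ be the optimal convergence exponent of one process, so that independent searches reach $p\alpha$. We prove that a graph with $c$ strongly connected components reaches $p\alpha+p-c$ on every landscape, and no more on landscapes with two wells. An acyclic graph never exceeds $m\alpha$, where $m$ is the number of its paths starting at a source. The factor $m$ is best possible and can be as large as $2^{p-1}$. It drops to $p$ when the dynamics is reversible or the global minimum is unique. This determines the networks on which interaction always, sometimes or never improves the exponent.

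*Mathematics Subject Classification:* 60F10, 60J10, 90C59

## 1 Introduction

A generalized simulated annealing algorithm on a finite set $E$ is given by Markov kernels $(Q_T)_{T>0}$ such that

$$\kappa^{-1}q(x,y)e^{-V(x,y)/T}\le Q_T(x,y)\le\kappa\, q(x,y)e^{-V(x,y)/T}.\tag{1}$$

Here $\kappa\ge1$, $q$ is an irreducible Markov kernel, and the cost $V(x,y)\in[0,\infty]$ is finite exactly when $q(x,y)>0$. We call such a family a *landscape*. The invariant law $\mu_T$ defines the virtual energy $W(x)=-\lim_{T\to0}T\ln\mu_T(x)$, and the aim is to end in $F=\{W=0\}$.

Under the best cooling schedule and from the worst initial state, the probability of being outside $F$ at time $N$ is $N^{-\alpha+o(1)}$ (Catoni [4], Trouvé [15]). We assume throughout that $\alpha<\infty$. The best of $p$ independent searches then has exponent $p\alpha$.

Aarts and van Laarhoven [1] proposed to let the searches exchange their states. In the version of Azencott and Graffigne [3], the processors stand in a line, and each periodically adopts the state of its predecessor unless its own is better. Trouvé [13] proved that this scheme has exponent at most $p\alpha$ when $|F|=1$. This leaves open whether some other interaction does better, and by how much. We study that question for all networks and all copying rules.

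A *network* is a directed graph $G$ without loops on the processors $1,\dots,p$. Fix a deterministic schedule $T_1\ge\dots\ge T_N>0$. At time $t$, each processor makes one step of $Q_{T_t}$, independently of the others given the past. A *rule* then performs a finite sequence of copies, where a copy along the arc $u\to v$ replaces the state of $v$ by that of $u$. The rule may use the whole past, the landscape, the horizon and auxiliary randomness. Writing $Z_t^v$ for the resulting state of $v$, we set

$$e_G(N)=\inf_{\text{schedule, rule}}\ \max_{\mathbf x\in E^p}P(Z_N^v\notin F\text{ for all }v\mid Z_0=\mathbf x),\qquad \alpha_G=\limsup_{N\to\infty}\frac{-\ln e_G(N)}{\ln N}.$$

The schedule may not depend on the initial state (the two extrema are written in the opposite order in [13]). All our lower bounds on $\alpha_G$ also hold for the lower limit.

Let $c(G)$ be the number of strongly connected components of $G$. Our first result is that on every landscape

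$$\alpha_G\ge p\alpha+p-c(G),\tag{2}$$

with equality on landscapes with two wells. Thus two processors that can copy each other reach $2\alpha+1$. On a hard problem, where $\alpha$ is small, about $1/\alpha$ independent searches are needed to match them.

For acyclic $G$, let $m(G)$ be the number of directed paths that start at a source, paths with one vertex included. Our second result is that

$$p\alpha\le\alpha_G\le m(G)\,\alpha.\tag{3}$$

The left inequality is an equality if the landscape is reversible or $|F|=1$. In general the factor $m(G)$ cannot be lowered.

For the line, $m(G)=p$, so the bound $p\alpha$ holds without uniqueness of the minimum, as suggested in [13, Remark 2]. For the network with all arcs $u\to v$, $u<v$, we have $m(G)=2^{p-1}$. One-way communication can therefore multiply the exponent by a factor exponential in the number of processors.

The closest earlier results on exponents, apart from [13], concern particular population algorithms. Cerf [6] showed that the exponent of his mutation-selection algorithm is eventually affine in the population size, and François [9] bounded that of an exploration/selection algorithm. Their dynamics is not obtained by copying between runs of a given annealing kernel. Aldous and Vazirani [2] and Lässig and Sudholt [12] showed that copying gives large gains on special families of growing instances. If a state can be stored, or kept at zero temperature, the power law disappears [8, 11]. As in [13], we exclude this possibility.

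The main difficulty is the upper bound in (3). The joint process need not be Markov, so it has no cycle decomposition. We instead change the probability so as to lead all processors into a trap. The rule can pull a processor back and make it cross the same barrier many times. We control this by labelling each state with the path of $G$ along which it was copied, and by arranging that each label crosses each barrier only once.

Section 2 recalls the facts we need about one process. Section 3 develops the change of probability. Section 4 states and proves the main results.

## 2 Basic facts on generalized simulated annealing

### 2.1 Cycles and the critical exponent

An *edge* is a pair $(x,y)$ with $q(x,y)>0$. Its *altitude* is $a(x,y)=W(x)+V(x,y)$, and invariance of $\mu_T$ gives $a(x,y)\ge W(y)$. The landscape is *reversible* if $a(x,y)=a(y,x)$ for all $x,y$. This is the case for classical annealing with a symmetric kernel $q$.

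For $x\neq y$, let $A_s(x,y)$ be the minimum over paths from $x$ to $y$ of the highest altitude of an edge. Put $A_s(x,x)=W(x)$.

**Definition 1.** A nonempty set $C$ is a *cycle* if it is a singleton or if $\max_{x,y\in C}A_s(x,y)<\min_{x\in C,y\notin C}A_s(x,y)$. We write $W(C)=\min_CW$, and $A(C)$ for the lowest altitude of an edge leaving $C$, with $A(E)=\infty$. The exit height and the mixing height are

$$H_e(C)=A(C)-W(C),\qquad H_m(C)=\max_{x,y\in C}A_s(x,y)-W(C).$$

For any set $B$, $H_e(B)$ is the largest exit height of a cycle contained in $B$. A cycle is *global* if it meets $F$.

The following properties are standard [5, 14].

* **(C1)** Two cycles are nested or disjoint. So each cycle $C\ne E$ has a *parent* $C'$, the smallest cycle strictly containing it.
* **(C2)** We have $H_m(C')=A(C)-W(C')$ and $A(C')>A(C)$. Any two points of $C'$ are joined by a path in $C'$ whose edges have altitude at most $A(C)$.
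* **(C3)** We have $H_m(C)<H_e(C)$, unless $C$ is a singleton with $H_e(C)=0$. For $z\in C$, both $W(z)-W(C)$ and $H_e(C\setminus\{z\})$ are at most $H_m(C)$.

The critical exponent is

$$\alpha=\min\{W(C)/H_e(C):\ C\text{ a non-global cycle},\ H_e(C)>0\}.$$

### 2.2 Estimates at nearly constant temperature

**Notation 1.** A process is *at level* $\beta$ if its inverse temperatures lie in $[\beta,\beta+1]$. We write $P_x$ for the law of a single chain $X$ started at $x$, and $\tau(B)$ for its exit time from $B$. A schedule given on a finite interval is extended by its last value when needed. The letter $K$ denotes positive constants that never depend on $N$, $\beta$, the schedule or the rule.

**Lemma 1.** *The following hold at level $\beta$, for any cycle $C\ne E$.*

1. *For $B\ne E$ and $x\in B$, $E_x\tau(B)\le Ke^{H_e(B)\beta}$.*
2. *From any point of $C$, the probability of leaving $C$ at $y$ is within a factor $K$ of $\exp(-(\min_{z\in C}a(z,y)-A(C))\beta)$.*
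3. *From $x$, the mean number of visits to $y$ before returning to $x$ is at most $Ke^{(W(x)-W(y))\beta}$.*
4. *For $x\in C$, $P_x(\tau(C)\le n)\le K(n+e^{H_m(C)\beta})e^{-H_e(C)\beta}$.*

*Proof.* For a homogeneous kernel satisfying (1) at $T=1/\beta$, parts 1–3 are classical consequences of the Freidlin–Wentzell tree formulas [10, Chap. 6], [5]. So is the bound $Ke^{(H_m(C)-H_e(C))\beta}$ on the probability of leaving $C$ before hitting a lowest point $x_0$ of $C$ (see also [13, proof of Lemma 3]). The constants depend only on $E,q,V,\kappa$.

Each of these quantities is determined by the mean numbers of transitions made before the exit from some set. We may therefore use the averaging of Derman and Strauch [7]. Let $\bar Q(y,\cdot)$ be the average of the rows $Q_{T_{t+1}}(y,\cdot)$, weighted by the probability that $X_t=y$ before the exit. The occupation measure solves the linear system defining the Green function of $\bar Q$. Hence the mean numbers of transitions are those of $\bar Q$. This kernel satisfies (1) at $T=1/\beta$ with a larger, fixed $\kappa$, so the four bounds carry over.

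By part 3, an excursion from $x_0$ leaves $C$ with probability at most $Ke^{-H_e(C)\beta}$. At most $n$ excursions start before time $n$, and part 4 follows. □

We shall also use a simple observation. Let $\psi:E\to E$ be a map such that every $(x,\psi(x))$ is an edge. If all processors move according to $\psi$ for $n$ steps, they end in $\psi^n(E)$ whatever copies are made.

**Lemma 2.** *Let $D$ be a cycle with $H_e(D)>0$, and let $k_0>0$. There is $c_0>0$ with the following property. For any network, rule and schedule with $1/T_t\le k_0+1$ for $t\le t_0$, there is an initial configuration from which all processors are in $D$ at time $t_0$ with probability at least $c_0$.*

*Proof.* Every state has an edge of zero cost, and by (C3) such an edge cannot leave $D$. So we can choose $\psi$ with $\psi(D)\subset D$ and $\psi^{|E|}(E)\subset D$. Start in $D$ and require the last $\min(t_0,|E|)$ steps to follow $\psi$. □

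## 3 Leading an acyclic network into a trap

In this section $G$ is acyclic, and the processors are numbered so that every arc $u\to v$ has $u<v$.

### 3.1 Confinement

We first check that an exit which is very unlikely for one chain remains unlikely for the network. We need this for processors that may be killed, that is, sent to an absorbing state $\partial$.

An *ordered system* consists of adapted variables $Y_t^v,Z_t^v$ in $E\cup\{\partial\}$ such that

$$P(Y_t^v=y\mid\mathcal F_{t-1})\le Q_{T_t}(Z_{t-1}^v,y)\quad(y\in E),$$

and $Z_t^v=Y_t^u$ for an $\mathcal F_t$-measurable index $u\le v$.

**Lemma 3.** *For every $\theta>0$ there is $K$ such that, for any ordered system with all $Z_0^v\in\{x,\partial\}$, any $B\ni x$ and any $n\geq1$,*

$$P(Y_t^v\in E\setminus B\text{ for some }v\text{ and }t\le n)\le Kn^\theta P_x(\tau(B)\le n)^{1/2}.$$

*Proof.* Choose $\ell$ with $n\le2^\ell<2n$. From the first time some $Y_t^v$ lies in $E\setminus B$, and in any case after time $n$, suppress copies and killing. Following the copies backwards gives each processor at time $2^\ell$ an ancestor at time $0$ and an ancestral path. On the event considered, some ancestral path in $E$ leaves $B$ by time $n$.

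For any ordered system with $Z_0^u=x$, let $L_{uv}(\gamma)$ be the probability that $v$ has ancestor $u$ and ancestral path $\gamma$, divided by $P_x(\gamma)$. Let $M_{d,i}(\ell)$ be the supremum of $E_x[L_{uv}^i]$ over all systems, schedules, points $x$ and pairs with $v-u=d$. Clearly $M_{d,1}\le1$. Also $L_{uv}\le1$ if $u=v$ or $\ell=0$, since processor $u$ then makes all the moves of $\gamma$.

Cut a path of length $2^{\ell+1}$ into halves $\gamma',\gamma''$, and sum over the ancestor $w$ at the middle time:

$$L_{uv}=\sum_{u\le w\le v}L'_{uw}L''_{wv}\le L'_{uv}+L''_{uv}+\sum_{u<w<v}L'_{uw}L''_{wv}.$$

Here $L'_{uw}(\gamma')$ refers to the first half. The function $L''_{wv}(\gamma',\cdot)$ refers to the second half, conditioned on the event that defines $L'_{uw}(\gamma')$. This conditioned process is again an ordered system. Integrating first over $\gamma''$, we get

$$E_x[(L'_{uw})^i(L''_{w'v})^j]\le M_{w-u,i}(\ell)M_{v-w',j}(\ell).$$

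For nonnegative numbers and an integer $i\ge2$,

$$(a+b+s)^i\le\tfrac32(a^i+b^i)+K(a^{i-1}b+ab^{i-1}+s^i).$$

Hence

$$M_{d,i}(\ell+1)\le3M_{d,i}(\ell)+KM_{d,i-1}(\ell)+K\sum_{0<j<d}M_{j,i}(\ell)M_{d-j,i}(\ell).$$

Since $3<4^d$ for $d\geq1$, induction on $d$ and $i$ gives $M_{d,i}(\ell)\le K4^{d\ell}$. By Hölder's inequality, the required probability is at most $Kn^{2p/i}P_x(\tau(B)\le n)^{1-1/i}$. Take $i\ge\max(2,2p/\theta)$. □

### 3.2 Transport along a route

Fix a height $h$ with $0<h\le H_m(E)$.

**Definition 2.** The *cells* are the maximal cycles with $H_m<h$. They partition $E$. For a cell $C$, put $d(C)=\min(H_e(C),h)$, and call $C$ *deep* if $d(C)=h$.

The *price* of an edge $(z,y)$ leaving $C$ is $a(z,y)-W(C)-d(C)\ge0$. A *route* is a sequence of distinct cells $C_0,\dots,C_J$ with an edge $(z_j,y_j)$ from $C_j$ to $C_{j+1}$ for each $j<J$. Its price is the sum of the prices of these edges. Edges and routes of price zero are *free*.

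A union $R$ of cells is *stable* if for every $\varepsilon\in(0,h)$ there are $K,\delta>0$ such that $P_x(\tau(R)\le e^{(h-\varepsilon)\beta})\le Ke^{-\delta\beta}$ at level $\beta$, for all $x\in R$.

Global cells are deep, by (C2). A cycle that is a union of cells and has $H_e>h$ is stable, by Lemma 1(4). When we concatenate routes we erase loops, which cannot increase the price.

**Proposition 1.** *Let $D$ be a deep cell. There is $K_0$, depending only on $p$ and $|E|$, such that the following hold for small $\varepsilon>0$, for large $\beta$, and for every rule at level $\beta$. Put $n=\lfloor e^{(h-\varepsilon)\beta}\rfloor$.*

*(a) Suppose all processors start in one cell, from which a route of price at most $\pi$ leads to $D$. Then all are in $D$ at time $n$ with probability at least $e^{-(m(G)\pi+K_0\varepsilon)\beta}$.*

*(b) Suppose all processors start in a stable set $R$, and from each cell of $R$ a route inside $R$ of price at most $\pi$ leads to $D$. Then all are in $D$ at time $n$ with probability at least $e^{-(p\pi+K_0\varepsilon)\beta}$.*

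*Proof of (a).* Let the route be $C_0,\dots,C_J=D$, with edge prices $\pi_j$, and write $d_j=d(C_j)$. By (C3) we may take $\varepsilon$ so small that $d(C)-3\varepsilon>H_m(C)$ for every cell with $d(C)>0$. A processor in $C_j$ is said to be at *stage* $j$.

*Step 1: labels and a new probability.* Give each processor $v$ a *label* $\lambda(v)$, which is a path of $G$ from a source to $v$. The initial choice is arbitrary. At a copy $u\to v$, the label of $v$ becomes $\lambda(u)$ followed by $v$. There are $m(G)$ possible labels.

A processor $v$ at stage $j<J$ is *eligible* if $d_j=0$, or if no other processor at stage $j$ carries a prefix of $\lambda(v)$. A *crossing* is a move of an eligible processor from $z_j$ to $y_j$. Any other move out of a cell is an *escape*. Stages and labels are only considered before the first escape.

Put $\eta_j=1$ if $d_j=0$, and otherwise

$$\eta_j=\exp\big(-(d_j-3\varepsilon-W(z_j)+W(C_j))\beta\big)\le1.$$

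Define $P'$ by changing one thing. Before the first escape, an eligible processor at $z_j$ moves with law

$$(1-\eta_j)Q_{T_t}(z_j,\cdot)+\eta_j\delta_{y_j}.$$

If $d_j=0$, then $C_j=\{z_j\}$, and under $P'$ all processors at stage $j$ cross at once.

*Step 2: each label crosses each edge at most once.* Under $P'$ the following property is preserved:

$$\lambda(u)\text{ is a prefix of }\lambda(w)\ \Longrightarrow\ \operatorname{stage}(u)\ge\operatorname{stage}(w).\tag{4}$$

Crossings preserve it by the definition of eligibility. Consider a copy $u\to v$, which gives $v$ the stage of $u$. A proper prefix of the new label of $v$ is a prefix of $\lambda(u)$. A label that extends the new label of $v$ also extends $\lambda(u)$. So (4) for $u$ implies (4) for $v$.

For a path $\lambda$, let $s(\lambda)$ be the smallest stage of a processor carrying a prefix of $\lambda$, with $\lambda$ itself allowed. Put $s(\lambda)=\infty$ if there is none. A copy can create a prefix of $\lambda$ only from a shorter prefix, at the same stage. Hence $s(\lambda)$ never decreases.

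Suppose $v$, with label $\lambda$, is eligible at stage $j$, and $d_j>0$. Let $\lambda^-$ be $\lambda$ without its last vertex. By (4) we have $s(\lambda^-)>j$, and this persists. So $v$ remains eligible until it crosses or is overwritten, and from then on $s(\lambda)>j$. If $d_j=0$, the same conclusion holds after one step.

Thus, for each pair $(\lambda,j)$, the times at which $\lambda$ is eligible at stage $j$ form a single interval. During this interval its carrier is not overwritten, and it makes at most one crossing.

*Step 3: under $P'$, all processors arrive.* Let $d_j>0$. An interval of eligibility ends at the latest when its carrier leaves $C_j$. The carrier reaches $z_j$ or leaves in mean time at most $Ke^{H_m(C_j)\beta}$, by Lemma 1(1). It visits $z_j$ at most $1/\eta_j$ times on average. After each visit, Lemma 1(3) bounds the mean time spent in $C_j$ before the next one by $Ke^{(W(z_j)-W(C_j))\beta}$.

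The mean length of the interval is therefore at most $Ke^{(d_j-3\varepsilon)\beta}$. With $P'$-probability tending to one,

$$\text{every interval of eligibility with }d_j>0\text{ has length at most }e^{(d_j-2\varepsilon)\beta}.\tag{5}$$

Call *births* the initial positions and the arrivals by crossing. By Step 2 there are boundedly many, and each occurs at a stopping time. The descendants of a birth, killed when they cross, form an ordered system under $P'$. Apply Lemma 3 with small $\theta$, together with Lemma 1(4). With $P'$-probability tending to one,

$$\text{no such family born in }C_j,\ d_j>0,\text{ escapes within }e^{(d_j-\varepsilon)\beta}\text{ steps}.\tag{6}$$

Assume (5) and (6), and suppose that a first escape occurs by time $n$, from stage $j$, by a processor with label $\lambda$. Then $d_j>0$. Follow its ancestors back to the last birth. Since that birth they have been at stage $j$, with labels that are prefixes of $\lambda$.

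If $j<J$, then at each of these times the shortest prefix of $\lambda$ present at stage $j$ is eligible. There are at most $p$ prefixes. By (5), the time since the birth is at most $pe^{(d_j-2\varepsilon)\beta}$, which contradicts (6). If $j=J$, that time is at most $n\le e^{(d_J-\varepsilon)\beta}$, which also contradicts (6). So there is no escape.

As long as some processor is outside $D$, some label is eligible. By (5) this lasts at most $Ke^{(h-2\varepsilon)\beta}<\lfloor n/p\rfloor$ steps. Afterwards all processors remain in $D$.

*Step 4: return to $P$.* The two probabilities differ only in the moves of eligible processors at the points $z_j$. A move that is not a crossing is at least as likely under $P$ as under $P'$. For a crossing, the ratio of the two probabilities is at least

$$\frac{Q_{T_t}(z_j,y_j)}{Q_{T_t}(z_j,y_j)+\eta_j}\ge K^{-1}e^{-(\pi_j+3\varepsilon)\beta}.$$

Each edge of the route is crossed at most $m(G)$ times. The event of Step 3 therefore has $P$-probability at least $K^{-1}e^{-m(G)(\pi+3|E|\varepsilon)\beta}$. This proves (a).

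*Proof of (b).* Divide the time into $p$ intervals of length at least $\lfloor n/p\rfloor$. Suppose that at the start of the $v$-th interval the processors $1,\dots,v-1$ are in $D$ and the others are in $R$. Choose a route of price at most $\pi$ inside $R$ from the cell of $v$ to $D$.

Apply the construction above to the processors $1,\dots,v$ only. They receive no copies from the others. Use the one-vertex paths as initial labels, so that (4) holds. The only label ever found at a stage $j<J$ is $(v)$. Hence each edge is crossed at most once.

Steps 2 and 3 are unchanged. Apply Lemma 3 also with $B=R$, to the descendants among all $p$ processors of each initial position and each crossing. By stability, with $P'$-probability tending to one no processor leaves $R$.

By Step 4, the interval ends with $1,\dots,v$ in $D$ and the others in $R$ with $P$-probability at least $K^{-1}e^{-(\pi+3|E|\varepsilon)\beta}$. Multiply these bounds over $v$. □

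### 3.3 Routes to a critical cycle

Fix a non-global cycle $\Pi$ with $H=H_e(\Pi)>0$ and $W(\Pi)=\alpha H$, and take $h=H$. By (C2) and (C3), $\Pi$ is a deep cell. Call a cell $C$ *low* if it is non-global and $A(C)\le A(\Pi)=(1+\alpha)H$.

**Lemma 4.** *A low cell $C$ has a global parent, and satisfies $H_e(C)\le H\le A(C)$. Using only edges of altitude at most $A(C)$, one can find*

1. *a free route from $C$ to a global cell;*
2. *a route of price at most $A(C)-H$ from a global cell to $C$.*

*Proof.* The definition of $\alpha$ gives $(1+\alpha)H_e(C)\le A(C)$, so $H_e(C)\le H$. In particular, an edge leaving a low cell $C$ has price $a(z,y)-A(C)$.

The parent $C'$ has $H_m(C')\ge H$, so $W(C')=A(C)-H_m(C')\le\alpha H$. If $C'$ were non-global, we would have $W(C')\ge\alpha H_e(C')>\alpha H$. So $C'$ is global, and $A(C)=H_m(C')\ge H$.

We now argue by induction on $A(C)$. By (C2), there are paths from $C$ to $F$ and from $F$ to $C$ with altitudes at most $A(C)$. Mark the cells on these paths that are global or have exit altitude less than $A(C)$. An edge of either path that leaves an unmarked cell is free.

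For part 1, follow the first path to its first marked cell. If that cell is not global, it is low, and induction applies.

For part 2, start from the last marked cell $C_1$ of the second path. The edge leaving $C_1$ has price at most $A(C)-H$ if $C_1$ is global. Otherwise its price is at most $A(C)-A(C_1)$, and we precede it by the route of price at most $A(C_1)-H$ given by induction. □

**Lemma 5.** *Suppose that $|F|=1$ or that the landscape is reversible. Then there is a stable set $R$, containing a global cell, from each cell of which a route inside $R$ of price at most $\alpha H$ leads to $\Pi$.*

*Proof.* If $|F|=1$, let $R$ be the parent of $\Pi$. It is global and has $H_e(R)>H_m(R)=A(\Pi)>H$, so it is a stable union of cells. Each of its cells is low or is the unique global cell. Concatenate the two kinds of routes of Lemma 4. They stay in $R$ because their altitudes are less than $A(R)$.

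In the reversible case, let $R$ be the union of the cells reached by free routes $\Pi=C_0,\dots,C_J$ in which $C_0,\dots,C_{J-1}$ are non-global. If $C_j$ is low, the edge leaving it has altitude $A(C_j)$. The reversed edge has the same altitude, so $A(C_{j+1})\le A(C_j)$. Hence every non-global cell of $R$ is low. The price of the reversed route telescopes to

$$A(\Pi)-W(C_J)-d(C_J)\le A(\Pi)-H=\alpha H.$$

It remains to prove stability. By Lemma 1(2), the chain leaves a low cell at the end of a free edge, except with probability $Ke^{-\delta\beta}$. Each such end has probability at least $1/K$. By Lemma 4(1), $R$ contains a global cell, and the number of changes of cell before reaching one or leaving $R$ has bounded mean. So a global cell is reached inside $R$ with probability at least $1-Ke^{-\delta\beta}$. That cell is deep, and Lemma 1(4) completes the proof. □

## 4 Multiple searches on a network

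### 4.1 Main results

A landscape has *two wells* if there are two states such that every edge from either of them to another state has positive cost, and every state leads to one of them by a path of zero cost. Recall that $\alpha<\infty$.

**Theorem 1.** *For every network and every landscape,*

$$\alpha_G\ge p\alpha+p-c(G).$$

*This is achieved by a schedule and a rule that do not depend on the landscape, and the rule only compares values of $W$. On every landscape with two wells, equality holds.*

**Theorem 2.** *Let $G$ be acyclic. Then $\alpha_G\le m(G)\alpha$ on every landscape. If the landscape is reversible or $|F|=1$, then $\alpha_G=p\alpha$.*

**Theorem 3.** *Let $G$ be acyclic and $0<\alpha\le1/(4p\,m(G))$. The supremum of $\alpha_G$ over the landscapes with critical exponent $\alpha$ is $m(G)\alpha$.*

We have $c(G)<p$ exactly when $G$ has a directed circuit. For acyclic $G$, we have $m(G)=p$ exactly when no processor has two incoming arcs. This gives the following classification.

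**Corollary 1.**

1. *If $G$ has a directed circuit, then $\alpha_G\ge p\alpha+1$ on every landscape.*
2. *If $G$ is acyclic and some processor has two incoming arcs, then $\alpha_G>p\alpha$ on some landscapes. All of these are irreversible and have several global minima.*
3. *For every other network, $\alpha_G=p\alpha$ on every landscape.*

*Remark 1.* The exponent in Theorem 1 has a simple reading. At the critical temperature, a processor starts a journey into the trap at a given step with probability about $N^{-1-\alpha}$. Independent searches have $N^p$ choices for their departure times. The processors of a strongly connected component must leave together, or else one of them rescues the others. This leaves $N^{c(G)}$ choices.

### 4.2 Proof of Theorem 1: the record rule

Put $n=\lfloor N/(\ln N)^2\rfloor$ and $1/T_t=\lceil t/n\rceil$. We ignore the arcs between components. Each component remembers one number, its *record*, which is the lowest value of $W$ reached so far by a move of one of its processors. If after a step some processor is at the record value, the whole component copies it. Otherwise no copy is made.

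Let $\sigma$ be the maximum, over $f\in F$ and $t<N$, of the probability that a single chain with $X_t=f$ avoids $F$ at all times $t+1,\dots,N$. We claim that

$$\sigma\le N^{-1-\alpha+o(1)}.\tag{7}$$

Suppose $t>N-n$. Then $1/T_{t+1}\ge(\ln N)^2-1$. Since $V(f,y)\ge W(y)>0$ for $y\notin F$, the first step out of $F$ is already less likely than any power of $N$.

Suppose $t\le N-n$. The next $n$ steps are at level $\beta=1/T_{t+1}$. Fix $\varepsilon\in(0,1)$ and put $h=(1-\varepsilon)(\ln n)/\beta$. A non-global cycle $C$ with $H_e(C)\ge h$ has $A(C)\ge(1+\alpha)h$. An excursion from $f$ that visits $C$ must also leave it. By Lemma 1(3), this has probability at most

$$Ke^{-A(C)\beta}\le Kn^{-(1+\alpha)(1-\varepsilon)}.$$

Let $B$ be the set of states outside $F$ and outside all these cycles. Then $H_e(B)<h$, so the mean exit time from $B$ is at most $Kn^{1-\varepsilon}$, from any state and time. By iterating Markov's inequality, the probability of staying in $B$ for $n-1$ steps is at most $Ke^{-n^\varepsilon/K}$. This proves (7).

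Now take a component with $p_i$ processors. Choose a map $\psi$ along edges whose orbits all enter $F$ at one of their first $|E|$ steps. Among the first $n$ steps, which are at temperature one, all processors follow $\psi$ in some block of length $|E|$, except with probability $Ke^{-n/K}$. From then on the record is zero.

If the component nevertheless fails, there is a last time $t<N$ at which it meets $F$. At that time all its processors are at the same point of $F$, and afterwards no copy is made. The probability of failure is therefore at most

$$Ke^{-n/K}+N\sigma^{p_i}\le N^{1-p_i(1+\alpha)+o(1)}.$$

The components are independent, and the product of these bounds gives (2). □

### 4.3 Proof of Theorem 1: two wells

From now on, *level $k$* of a schedule is the interval of times $t\le N$ with $k\le1/T_t<k+1$, for an integer $k$.

Call the wells $f$ and $b$. Let $A$ be the least total cost of a path from $f$ to $b$, and $H$ that of a path from $b$ to $f$. Since $\alpha<\infty$, we can name the wells so that $A>H$. Let $B$ be the set of states reached from $b$ at total cost less than $H$. The tree formula gives $F=\{f\}$ and $W(b)=A-H$. It also shows that $B$ is a cycle of exit height $H$, and that $\alpha=A/H-1$.

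Choose a map $\varphi$ along edges of zero cost which fixes $f$ and $b$ and has $\varphi^{|E|}(E)=\{f,b\}$. Then $\varphi(B)\subset B$ and $\varphi^{|E|}(B)=\{b\}$. Order the components so that arcs between them go forward. Let $p_i$ be their sizes and $U_i$ the union of the first $i$. No copy enters $U_i$ from outside. Fix $\varepsilon\in(0,H)$.

*Leaving $B$ is unlikely.* Suppose all of $U_i$ is at $b$, and the next step belongs to level $k$. Among the next $k^2$ steps there is a block of length $|E|$ in which $U_i$ follows $\varphi$, except with probability $Ke^{-k^2/K}$. After this block $U_i$ is again at $b$, unless it has already left $B$.

To leave $B$, some ancestral path must make moves of total cost at least $H$. A bounded number of these moves already has total cost at least $H$. A union bound over their times, processors and edges gives probability at most $Kk^Ke^{-Hk}$. So, for $k_0$ large and $k>k_0$,

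$$P(U_i\text{ leaves }B\text{ before it is again entirely at }b)\le e^{-(H-\varepsilon/2)k}.\tag{8}$$

Increase $k_0$ so that $\sum_{k>k_0}e^{-\varepsilon k/2}\le1/4$. Call a level $k>k_0$ *long* if it has at least $e^{(H-\varepsilon)k}$ steps. If no level is long, Lemma 2 with $D=\{b\}$ and (8) bound the failure probability below by a constant. Otherwise let $k$ be the last long level, and consider its last $n=\lfloor e^{(H-\varepsilon)k}\rfloor$ steps.

*Capturing one component.* Suppose $U_{i-1}$ is at $b$. Cut the next $\lfloor n/p\rfloor$ steps into $n'$ blocks of length $2|E|$. In a block, consider the following event for $U_i$. All processors first follow $\varphi$ for $|E|$ steps. Then those at $b$ stay there, while the others follow together a cheapest self-avoiding path from $f$ to $b$.

If $U_{i-1}$ starts the block in $B$, at most $p_i$ processors take each edge of that path. So the block ends with all of $U_i$ at $b$ with conditional probability at least $\rho=K^{-1}e^{-p_iAk}$.

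Let $g$ be the probability that some block ends in this way. By (8), $U_{i-1}$ leaves $B$ during these steps with probability at most $1/4$. Summing over the first successful block gives $g\ge n'\rho(3/4-g)$. Hence

$$g\ge K^{-1}e^{-(p_iA-H+\varepsilon)k}.$$

We capture the components in turn, starting each attempt when the previous one succeeds. Then all processors stay in $B$ until time $N$ with probability at least $3/4$, by (8). Since $e^{(H-\varepsilon)k}\le N$,

$$e_G(N)\ge K^{-1}N^{-pA/(H-\varepsilon)+c(G)}.$$

Letting $\varepsilon\to0$ gives $\alpha_G\le p(1+\alpha)-c(G)$. □

### 4.4 Proof of Theorem 2

Put $M=p$ if the landscape is reversible or $|F|=1$, and $M=m(G)$ otherwise. We prove that $\alpha_G\le M\alpha$. The inequality $\alpha_G\ge p\alpha$ is contained in Theorem 1.

Take $\Pi$ and $H$ as in Section 3.3. Let $D^*$ be a global cell of the set $R$ of Lemma 5 when that lemma applies. Otherwise let $D^*$ be the initial cell of the route to $\Pi$ given by Lemma 4(2).

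At higher temperatures the rule may scatter the processors among the global minima. We must therefore gather them in $D^*$ before leading them to $\Pi$. Let

$$E=D_0\supset D_1\supset\dots\supset D_s=D^*$$

be the cycles containing $D^*$, and put $D_{s+1}=\Pi$. For $i\ge1$ write $h_i=H_e(D_i)$ and $n_i(k)=\lfloor e^{(h_i-\varepsilon)k}\rfloor$, where $\varepsilon>0$ is small. We have $h_1\ge\dots\ge h_{s+1}=H$.

*Step 1: from $D_{i-1}$ to $D_i$.* Let $i\le s$. By (C2), $h_i=H_m(D_{i-1})$. At height $h_i$, the cells inside $D_{i-1}$ are its maximal proper subcycles. All have exit altitude $h_i$, so (C2) gives free routes from them to the deep cell $D_i$. The set $D_{i-1}$ is stable. Proposition 1(b) thus applies with $\pi=0$. For $i=s+1$ we apply Proposition 1(a) or (b) at height $H$, with $\pi=\alpha H$.

Consequently, for large $k$, in $n_i(k)$ steps of level $k$ the whole system passes from $D_{i-1}$ to $D_i$ with conditional probability at least

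$$e^{-K_0\varepsilon k}\quad(i\le s),\qquad e^{-(M\alpha H+K_0\varepsilon)k}\quad(i=s+1).\tag{9}$$

*Step 2: staying in $D_i$.* Call a level $k>k_0$ *long for $i$* if it has at least $(s+1)n_i(k)$ steps. Suppose all processors are in $D_i$ at the start of a level $k>k_0$ that is not long for $i$. By Lemmas 1(4) and 3, one of them leaves $D_i$ during that level with probability at most $Ke^{-\varepsilon k/3}$. Choose $k_0$ so that these bounds sum to at most $1/2$ over $k>k_0$, and so that (9) holds for $k>k_0$.

*Step 3: an arbitrary schedule.* Let $k_i$ be the last level that is long for $i$, if there is one. Let $i_0$ be the first index for which $k_i$ exists, with $i_0=s+2$ if there is none. A level that is long for $i$ is long for $i+1$, so $k_{i_0}\le\dots\le k_{s+1}$.

For each $i\ge i_0$, reserve a window of $n_i(k_i)$ steps in level $k_i$. Place the windows belonging to the same level at its very end, in increasing order of $i$. They fit by the definition of a long level.

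By Lemma 2, from a suitable initial configuration, all processors are in $D_{i_0-1}$ when the levels $k\le k_0$ end, with probability at least $c_0$. By Step 2, they stay there until the first window, or until time $N$ if there is none, with probability at least $1/2$.

In window $i$ we use (9). After it, no level is long for $i$. So the processors stay in $D_i$ until the next window, or until time $N$, with probability at least $1/2$.

On the intersection of these events all processors end in $\Pi$. When $k_{s+1}$ exists, we have $e^{(H-\varepsilon)k_{s+1}}\le N$. In all cases, therefore,

$$e_G(N)\ge K^{-1}N^{-(M\alpha H+(s+1)K_0\varepsilon)/(H-\varepsilon)}.$$

Let $\varepsilon\to0$. □

### 4.5 An extremal example: proof of Theorem 3

The upper bound is Theorem 2. Write $m=m(G)$, and number the processors as in Section 3. Fix $0<\eta<\alpha$ and an integer $L\ge2/\eta$. Put $\rho_i=(p+1-i)/(2p)$ for $1\le i\le p$.

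The states are $g_1,\dots,g_L,z_1,\dots,z_p,b$. On the edges below we set $Q_T=\frac13e^{-V/T}$, and we put the remaining mass on the diagonal.

| Edge | Cost |
|---|---|
| $g_i\to g_{i+1}$ for $i<L$, and $g_L\to z_1$ | $1+\eta$ |
| $z_i\to z_{i+1}$ for $i<p$ | $\rho_i$ |
| $z_p\to g_1$ | $\rho_p$ |
| $z_p\to b$ | $\rho_p+\alpha-\eta$ |
| $b\to g_1$ | $1$ |

This family satisfies (1). Balancing the stationary flow gives

$$W(g_i)=0,\qquad W(z_i)=1+\eta-\rho_i,\qquad W(b)=\alpha.$$

The non-global cycles are the singletons $\{z_i\}$ and $\{b\}$, with exit heights $\rho_i\le1/2$ and $1$. The critical exponent is therefore $\alpha$. We use the constant inverse temperature $\beta$ defined by $N=e^{(1+\eta/2)\beta}$.

A processor is *saved* when it moves into $g_1$ from another state. The rule then stops copying for good. The first saved processor needs $L$ further transitions to leave $F$. This has probability at most

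$$(Ne^{-(1+\eta)\beta})^L\le e^{-\beta}.\tag{10}$$

A *trial* is a departure of any processor from $z_p$. A trial saves its processor unless it leads to $b$. So the probability of at least $m$ trials with nobody saved is at most

$$e^{-m(\alpha-\eta)\beta}.\tag{11}$$

We now construct a rule that produces one trial for each path of $G$ from a source.

*The tasks.* Let $S_v$ be the set of successors of $v$ in $G$. For a final segment $S$ of $S_v$, we define a task $(v,S)$, which starts when $v$ arrives at some $z_i$.

* If $S=\emptyset$, wait until $v$ leaves $z_p$.
* Otherwise, copy $v$ to $w=\min S$. Both now wait at $z_i$. When $w$ moves to $z_{i+1}$, run the task $(w,S_w)$. When $v$ moves to $z_{i+1}$, run the task $(v,S\setminus\{w\})$. If the two move together, or if the second moves before the task of the first has ended, *abort* and make no more copies.

Let $U(v,S)$ consist of $v$ and of all vertices reachable from $S$, including $S$. The task uses only these processors. We have

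$$U(w,S_w)\subset U(v,S)\setminus\{v\},\qquad U(v,S\setminus\{w\})\subset U(v,S)\setminus\{w\}.$$

The second inclusion holds because $w=\min S$. Thus the waiting processor is never overwritten by the task in progress. Moreover, if the outermost task starts at $z_1$, a task starting at $z_i$ has $|U|\le p+1-i$. So $S=\emptyset$ when $i=p$, and the definition makes sense.

By downward induction on $i$, a task starting at $z_i$ ends or aborts in mean time at most $Ke^{\rho_i\beta}$. A processor waiting at $z_i$ leaves at each step with probability at most $e^{-\rho_i\beta}$. Hence each splitting causes an abort with probability at most

$$Ke^{-(\rho_i-\rho_{i+1})\beta}=Ke^{-\beta/(2p)}.$$

By the same induction, a completed task $(v,S)$ makes one trial for the path $(v)$, and one for each path from $v$ whose second vertex lies in $S$.

*The rule.* When a source $v$ first moves into $z_1$, and no task is in progress, run the task $(v,S_v)$. If these tasks are all completed, at least $m$ trials have been made.

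Sources are never overwritten, so they are independent chains. A source starting outside $F$ reaches $g_1$ in mean time at most $Ke^\beta$. It is therefore saved before time $N$, except with probability $K\exp(-e^{\eta\beta/2}/K)$. In view of (10), we may assume that all sources start in $F$.

Failure then requires each source to enter $z_1$ by time $N$. Each first entrance time takes any given value with probability at most $e^{-\beta}$. Put $\Delta=e^{3\beta/4}$. With probability at least $1-Ke^{-\beta/4}$, no two of these times are within $\Delta$ of each other, none is within $\Delta$ of $N$, and no task lasts longer than $\Delta$.

On this event, failure with nobody saved and no abort implies that all $m$ trials were made. Together with (10) and (11), this gives

$$e_G(N)\le e^{-m(\alpha-\eta)\beta}+Ke^{-\beta/(4p)}\le Ke^{-m(\alpha-\eta)\beta},$$

because $m\alpha\le1/(4p)$. Hence $\alpha_G\ge m(\alpha-\eta)/(1+\eta/2)$. Let $\eta\to0$. □

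*Remark 2.* The smallest case has three processors and the arcs $1\to3$, $2\to3$. Here $m(G)=4$. The third processor accompanies each source in turn, and so makes two trials.

## 5 Conclusion

For classical, reversible annealing, interaction improves the optimal exponent exactly when the network has a directed circuit. The negative result of [13] is thus due to the absence of feedback. A strongly connected network gains at least $p-1$ on every landscape, and no rule can guarantee more. For irreversible dynamics with several global minima there is a second source of gain, which needs no feedback and is measured by the number of paths in the network.

These results concern exponents, for a fixed landscape and a fixed number of processors. They say nothing about multiplicative constants, and the rule of Section 4.5 is designed for its landscape. We have also not determined $\alpha_G$ on each individual landscape with more than two wells when $G$ has a circuit. There a rule that knows the landscape may use the intermediate wells as checkpoints, and we expect that (2) can be strict.
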